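# Asymptotic optimality of the Cholesky blocks for the proportional covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are derived for the block sizes of a block diagonal information matrix in the proportional covariance model for $K$ normal populations of dimension $p$. They apply to every smooth parametrization whose information matrix is block diagonal on an open set, and to every $K$, including $K=1$. First, the Cholesky root is normalized so that it gives blocks of sizes $p-1,\dots,1$, together with blocks of size one. Next, it is shown that, as $p\to\infty$, every such parametrization has a block of size at least $(1-o(1))p$ and at least $(1-o(1))p^3/6$ pairs of parameters sharing a block. The Cholesky root attains both constants. Finally, suppose that the largest block has size $o(p^2)$. Then at each point the blocks are shown to contain the Cholesky blocks of suitably transformed variables, up to a mean squared error tending to zero.

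## 1. Introduction

Consider independent samples of sizes $n_k+1$ from $K\ge1$ normal populations of dimension $p\ge2$ with unrestricted means. Put $n_+=\sum_k n_k$ and $r_k=n_k/n_+>0$. In the proportional covariance model the positive definite covariance matrices satisfy
$$\Sigma_k=c_k\Sigma_1\qquad(1\le k\le K),$$
where $c_1=1$ and $c_2,\dots,c_K>0$ are unknown. The information in the sample covariance matrices, divided by $n_+$, is the quadratic form
$$\mathcal I=\frac12\sum_{k=1}^K r_k\operatorname{tr}\{(\Sigma_k^{-1}\mathrm d\Sigma_k)^2\}.\tag{1}$$

Maximum likelihood estimation in this model was studied by Flury (1986) and Eriksen (1987), among others. Kim (2021) obtained the asymptotic covariance matrix of the estimators through the Cholesky decomposition $\Sigma_1=AA^T$. His calculation rests on the fact that the information for the Cholesky inverse root splits into blocks of sizes $1,\dots,p$. He noted that the estimated columns of $A$ are asymptotically independent when $K=1$. We ask whether some other parametrization has smaller blocks.

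By a *block orthogonal parametrization* we mean a smooth coordinate system on a nonempty open subset of the model, together with a partition of the coordinates into blocks, such that the information matrix is block diagonal throughout that subset. By Theorem 5.1 of Kim (2021) and the $\delta$-method, this holds exactly when the maximum likelihood estimators of the different blocks are asymptotically independent, as $n_+\to\infty$ with $p$ and the $r_k$ fixed. We write $d_\alpha$ for the size of block $\alpha$ and $d_*$ for the largest size.

Orthogonal parameters were discussed by Huzurbazar (1950) and Cox and Reid (1987). A scalar parameter can always be made locally orthogonal to the others, but the equations for a vector parameter need not be solvable. In Riemannian geometry, DeTurck and Yang (1984) diagonalized smooth metrics locally in dimension three. Grant and Vickers (2009) obtained two blocks of size two for analytic metrics in dimension four. Curvature obstructions to a fully diagonal metric were studied by Tod (1992). They were applied to complex and quaternionic projective spaces by Gauduchon and Moroianu (2020), and to further symmetric spaces of rank one by Bolsinov et al. (2025). Results of this kind say that some block has size at least two. We know of no earlier lower bound for covariance models that grows with $p$.

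In this work we show that the Cholesky blocks are asymptotically the smallest possible. The argument has four steps.

Firstly, a normalization of $A$ gives, for every $K$, a block orthogonal parametrization with $d_*=p-1$ and $\sum_\alpha\binom{d_\alpha}2=\binom p3$.

Secondly, a curvature identity is derived. It implies $d_*>p/10$ for every block orthogonal parametrization.

Thirdly, we prove that every block orthogonal parametrization satisfies
$$d_*\ge(1-o(1))\,p,\qquad \sum_\alpha\binom{d_\alpha}2\ge(1-o(1))\binom p3$$
as $p\to\infty$, uniformly in $K$ and the $r_k$. Sharp bounds for power sums of the block sizes are obtained as well.

Finally, under the restriction $d_*=o(p^2)$, we show that at each point the blocks approximately contain the Cholesky blocks of linearly transformed variables.

The lower bound has a combinatorial counterpart. Suppose that the edges of the complete graph on $p$ vertices are coloured so that no triangle has three colours. Gyárfás et al. (2020, Lemma 1) showed that the $l$ most frequent colours then cover at least $(p-1)+\dots+(p-l)$ edges. In our problem arbitrary subspaces of symmetric matrices take the place of sets of edges, and the curvature identity constrains even cycles rather than triangles. The decomposition theorem behind their proof is therefore unavailable, and we use a spectral argument.

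## 2. The information matrix for the normalized Cholesky root

In this section we give the parametrization that attains the bounds. It combines two familiar devices: the modified Cholesky decomposition (see Pourahmadi, 2000) and normalization by the determinant (see Paindaveine, 2008).

Write $\Sigma_k=e^{s_k}\Gamma$ with $\det\Gamma=1$. Since $\operatorname{tr}(\Gamma^{-1}\mathrm d\Gamma)=0$, formula (1) becomes
$$2\mathcal I=p\sum_k r_k\,\mathrm ds_k^2+\operatorname{tr}\{(\Gamma^{-1}\mathrm d\Gamma)^2\}.\tag{2}$$

Let $G$ be the unit lower triangular matrix obtained by dividing each column of $A$ by its diagonal element. Then $\Gamma=G\Delta G^T$, where $\Delta=\operatorname{diag}(e^{\delta_1},\dots,e^{\delta_p})$ and $\sum_j\delta_j=0$. Let $g_j$ be the vector of the $p-j$ elements below the diagonal in column $j$ of $G$. Let $\eta_1,\dots,\eta_{p-1}$ be orthonormal contrasts of the $\delta_j$.

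**Theorem 2.1.** The parameters $s_1,\dots,s_K,\eta_1,\dots,\eta_{p-1},g_1,\dots,g_{p-1}$ form a block orthogonal parametrization of the whole model. Each $s_k$ and each $\eta_j$ is a block of size one, and $g_j$ is a block of size $p-j$.

**Proof of Theorem 2.1.** The matrix $U=\Delta^{-1/2}G^{-1}(\mathrm dG)\Delta^{1/2}$ is strictly lower triangular, and
$$\Delta^{-1/2}G^{-1}(\mathrm d\Gamma)G^{-T}\Delta^{-1/2}=\operatorname{diag}(\mathrm d\delta_j)+U+U^T.$$
Hence the last term of (2) equals $\sum_j\mathrm d\eta_j^2+2\sum_{i>j}U_{ij}^2$. The only differentials occurring in column $j$ of $U$ are those of $g_j$. $\square$

We call the $g_j$ the *Cholesky blocks*. The theorem shows that the dependence between columns found for $K\ge2$ in Lemma 4.3 of Kim (2021) can be removed.

## 3. A necessary condition for a block diagonal information matrix

We use the inner product $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$ and the commutator $[Y,Z]=YZ-ZY$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix, an operator or an array. All projections are orthogonal, and $Q^\perp=I-Q$. Put $M=p(p+1)/2$, so that $M\le p^2$.

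Let $\bar s=\sum_k r_ks_k$ and $\bar\Sigma=e^{\bar s}\Gamma$. By (2),
$$2\mathcal I=p\sum_k r_k(\mathrm ds_k-\mathrm d\bar s)^2+\operatorname{tr}\{(\bar\Sigma^{-1}\mathrm d\bar\Sigma)^2\}.$$
With the metric $2\mathcal I$, the model is thus the product of a Euclidean space of dimension $K-1$ and the cone of positive definite matrices.

Fix a point, and let $\bar A$ be the Cholesky root of $\bar\Sigma$ there. A tangent vector is a pair $(y,X)$, where $y\in\mathbb R^{K-1}$ and $X=\bar A^{-1}(\mathrm d\bar\Sigma)\bar A^{-T}$ is symmetric. Its squared length is $|y|^2+\|X\|^2$. The standard formula for the curvature of the cone (Helgason, 1978, Chapter IV, Theorem 4.2; Skovgaard, 1984) gives, for $u_i=(y_i,Y_i)$,
$$R(u_1,u_2)u_3=\bigl(0,-\tfrac14[[Y_1,Y_2],Y_3]\bigr).\tag{3}$$

Now take a block orthogonal parametrization around this point. Let $E_\alpha$ be the span of the coordinate vectors of block $\alpha$. The tangent space is the orthogonal sum of the $E_\alpha$. When $m=4$ and all blocks have size one, the next lemma is the classical obstruction used by Gauduchon and Moroianu (2020).

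**Lemma 3.1.** Let $m\ge4$ be even, and let $(y_i,Y_i)\in E_{\alpha_i}$ for distinct blocks $\alpha_1,\dots,\alpha_m$. Then
$$\operatorname{tr}\bigl([\cdots[[Y_1,Y_2],Y_3],\dots,Y_{m-1}]\,Y_m\bigr)=0.\tag{4}$$

**Proof of Lemma 3.1.** If the coordinates $a,b,c$ lie in three different blocks, then
$$\partial_a\mathcal I_{bc}+\partial_b\mathcal I_{ac}-\partial_c\mathcal I_{ab}=0$$
on the open set. Hence, for $a$ and $b$ in different blocks $\alpha$ and $\beta$, the Levi-Civita derivative $\nabla_a\partial_b$ is a section of $E_\alpha+E_\beta$.

Apply this twice. For $a,b,c$ in three different blocks, both $\nabla_a\nabla_b\partial_c$ and $\nabla_b\nabla_a\partial_c$ lie in the sum of the three corresponding subspaces. Their difference is $R(\partial_a,\partial_b)\partial_c$. Thus
$$R(E_\alpha,E_\beta)E_{\beta'}\subset E_\alpha+E_\beta+E_{\beta'}\qquad(\alpha,\beta,\beta'\text{ distinct}).$$

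Put $u_i=(y_i,Y_i)$, $z_1=u_1$ and $z_{j+2}=-4R(z_j,u_{j+1})u_{j+2}$ for odd $j$. Splitting $z_j$ into its block components, we see by induction that $z_j\in E_{\alpha_1}+\dots+E_{\alpha_j}$. So $z_{m-1}$ is orthogonal to $u_m$. By (3), this is (4). $\square$

Choose an orthonormal basis $(y_a,X_a)$, $a\in I_\alpha$, of each $E_\alpha$, with disjoint index sets $I_\alpha$. The Gram matrix $(\langle X_a,X_b\rangle)$ represents the projection $(y,X)\mapsto(0,X)$. It therefore lies between $0$ and the identity, and in particular $\|X_a\|\le1$. Parseval's identity gives
$$\sum_a\langle X_a,Z\rangle^2=\|(Z+Z^T)/2\|^2\le\|Z\|^2\tag{5}$$
for every $p$ by $p$ matrix $Z$. By polarization, for every $Z$ and every projection $Q$ of rank $l$,
$$\sum_aX_aZX_a=\tfrac12\{Z^T+(\operatorname{tr}Z)I\},\qquad \sum_a\|QX_aQ\|^2=\tfrac12l(l+1).\tag{6}$$

These facts already give a bound of the correct order in every dimension.

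**Theorem 3.1.** For all $p\ge2$ and $K\ge1$, every block orthogonal parametrization has $d_*>p/10$.

**Proof of Theorem 3.1.** On antisymmetric matrices $\Omega$, consider the quadratic form $\sum_{a,b}\langle\Omega,[X_a,X_b]\rangle^2$. Write its operator as $P_0+P_1$, where $P_0$ collects the pairs $(a,b)$ within a block and $P_1$ the other pairs. By (5) and (6),
$$\operatorname{tr}P_0+\operatorname{tr}P_1=\sum_{a,b}\|[X_a,X_b]\|^2=\tfrac12p(p+1)^2-M-p=\tfrac12p(p-1)(p+2).$$
Diagonalizing a symmetric $X$ shows that $\|[X,Z]\|^2\le2\|X\|^2\|Z\|^2$. Hence $\operatorname{tr}P_0\le2(d_*-1)M$.

Let $\Omega=[X_a,X_b]$ with $a\in I_\alpha$, $b\in I_\beta$ and $\alpha\ne\beta$. We have $\langle\Omega,[X_c,X_f]\rangle=\langle[X_c,\Omega],X_f\rangle$. By (4) with $m=4$, a pair $(c,f)$ contributes to $\langle\Omega,P_1\Omega\rangle$ only if $c$ or $f$ lies in $I_\alpha\cup I_\beta$. Therefore
$$\langle\Omega,P_1\Omega\rangle\le2\sum_{c\in I_\alpha\cup I_\beta}\|[X_c,\Omega]\|^2\le8d_*\|\Omega\|^2.$$
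Summing over $(a,b)$ gives $\operatorname{tr}P_1^2\le8d_*\operatorname{tr}P_1$. The antisymmetric matrices have dimension $p(p-1)/2$, so the Cauchy–Schwarz inequality yields $\operatorname{tr}P_1\le4d_*p(p-1)$. Combining the bounds, we get $p^2+3p\le d_*(10p-6)$. $\square$

## 4. Asymptotic behaviour of the traces associated with the blocks

To find the sharp constant, we need (4) for all even $m$. Define
$$\tau_\alpha=\sum_{a\in I_\alpha}\|X_a\|^2,\qquad H_\alpha=2\sum_{a\in I_\alpha}X_a^2.$$
The matrices $H_\alpha$ are positive semidefinite, and
$$\tau_\alpha\le d_\alpha,\qquad\sum_\alpha\tau_\alpha=M,\qquad\operatorname{tr}H_\alpha=2\tau_\alpha,\qquad\sum_\alpha H_\alpha=(p+1)I.\tag{7}$$
In this section we evaluate $\sum_\alpha\operatorname{tr}H_\alpha^2$.

On the space of all $p$ by $p$ matrices, define the symmetric operators
$$F_\alpha(Z)=\frac2p\sum_{a\in I_\alpha}X_aZX_a,\qquad F=\sum_\alpha F_\alpha,\qquad D=\sum_\alpha F_\alpha^2.$$
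Let $\iota=I/\sqrt p$, a unit vector of this space, and let $\mathcal T$ be the transposition operator. By (5) and (6),
$$F=\iota\iota^T+\mathcal T/p,\qquad\|F\|^2\le4,\qquad\operatorname{tr}D=\sum_\alpha\|F_\alpha\|^2\le\frac4{p^2}\sum_\alpha\tau_\alpha\le4.\tag{8}$$

The *weight* of a sequence of blocks $(\alpha_1,\dots,\alpha_m)$ is
$$\operatorname{tr}(F_{\alpha_1}\cdots F_{\alpha_m})=\Bigl(\frac2p\Bigr)^m\sum_{a_i\in I_{\alpha_i}}\{\operatorname{tr}(X_{a_1}\cdots X_{a_m})\}^2\ge0.$$
Let $W_m$ be the total weight of the sequences of $m$ distinct blocks.

**Lemma 4.1.** For every even $m\ge4$, we have $W_m\le(4m)^mp^{-1/2}$.

**Proof of Lemma 4.1.** Let $J_1,\dots,J_m$ be disjoint unions of the sets $I_\alpha$. For $a=(a_1,\dots,a_m)$ with $a_i\in J_i$, and a permutation $\pi$ of $1,\dots,m-1$, put
$$t_\pi(a)=\operatorname{tr}(X_{a_{\pi(1)}}\cdots X_{a_{\pi(m-1)}}X_{a_m}).$$
Write $t(a)$ when $\pi$ is the identity.

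Expanding the commutator in (4) produces $2^{m-2}$ different permutations. The identity has sign $+1$, and the reversal has sign $(-1)^{m-2}=+1$. Both give $t(a)$, because the matrices are symmetric. Hence
$$2t(a)=\sum_\pi\pm t_\pi(a),\tag{9}$$
where the sum is over the remaining permutations and the signs do not depend on $a$.

Fix one of these permutations. The undirected cycle $(\pi(1),\dots,\pi(m-1),m)$ differs from $(1,\dots,m)$. So there are positions $i$ and $j$, with $j$ following $i$ in the cycle $(1,\dots,m)$, that are not adjacent in the other cycle.

Write both traces in $\sum_at(a)t_\pi(a)$ in terms of matrix elements. The result is a complete contraction of the $m$ arrays
$$T_l=\sum_{b\in J_l}X_b\otimes X_b\qquad(1\le l\le m),$$
each of which has four indices. Every summation index belongs to two different arrays, and $T_i$ and $T_j$ share exactly one index. By (5), $\|T_l\|^2\le M\le p^2$.

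Summing over the index shared by $T_i$ and $T_j$ gives the array
$$\sum_{b\in J_i,\ c\in J_j}(X_bX_c)\otimes X_b\otimes X_c.$$
The Gram matrix of the $X_b\otimes X_c$ is at most the identity. The squared norm of this array is therefore at most
$$\sum_{b,c}\|X_bX_c\|^2=\tfrac14p(p+1)^2\le p^3,$$
where the sum has been extended to all $b$ and $c$.

Now absorb the other $m-2$ arrays one at a time, each time summing over all shared indices. By the Cauchy–Schwarz inequality, each step multiplies the norm by at most $p$. Thus
$$\Bigl|\sum_at(a)t_\pi(a)\Bigr|\le p^{m-1/2}.$$
Multiplying (9) by $t(a)$ and summing gives $\sum_at(a)^2\le2^mp^{m-1/2}$.

Finally, assign the blocks independently and uniformly at random to $J_1,\dots,J_m$. A given sequence of distinct blocks has its $i$th member assigned to $J_i$ for every $i$ with probability $m^{-m}$. Taking expectations and multiplying by $(2/p)^m$ completes the proof. $\square$

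From now on we consider a sequence of block orthogonal parametrizations with $p\to\infty$. The number $K$, the $r_k$, the open set and the chosen point may all vary with $p$.

The next lemma uses the linearization familiar from the Ihara–Bass formula for non-backtracking walks (Bass, 1992). Put
$$C=\begin{pmatrix}F&-D^{1/2}\\ D^{1/2}&0\end{pmatrix}.$$
By (8), $\|C\|^2\le12$.

**Lemma 4.2.** If $d_*=o(p^2)$, then $W_m=\operatorname{tr}C^m+o(1)$ for each fixed $m\ge4$.

**Proof of Lemma 4.2.** Arrange the $m$ positions on a cycle. Call a sequence of blocks *exceptional* if it has equal entries in two nonadjacent positions. For a given pair of such positions, the total weight of these sequences is
$$\sum_\alpha\operatorname{tr}(F_\alpha F^uF_\alpha F^v),\qquad u,v\ge1,\quad u+v=m-2.$$
By (8), $F^u$ and $F^v$ differ from $\iota\iota^T$ by $O(1/p)$ in operator norm. Also $\iota^TF_\alpha\iota=2\tau_\alpha/p^2$. The sum is therefore
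$$\frac4{p^4}\sum_\alpha\tau_\alpha^2+O\Bigl(\frac1p\sum_\alpha\|F_\alpha\|^2\Bigr)\le\frac{4d_*}{p^2}+O(1/p).$$
Weights are nonnegative, so all exceptional sequences together have weight $o(1)$. Up to $o(1)$, then, $W_m$ is the total weight of the sequences having no equal adjacent entries.

For a set $\mathcal M$ of edges of the cycle, let $W(\mathcal M)$ be the total weight of the sequences whose entries agree along each edge of $\mathcal M$. If two edges of $\mathcal M$ meet, all these sequences are exceptional. Inclusion and exclusion gives
$$W_m=\sum_{\mathcal M\text{ a matching}}(-1)^{|\mathcal M|}W(\mathcal M)+o(1).$$
For a matching, $W(\mathcal M)$ is the trace of the cyclic product with a factor $D$ for each matched pair and a factor $F$ for each unmatched position.

Now expand $\operatorname{tr}C^m$ by blocks, attaching a block index $1$ or $2$ to each edge of the cycle. Since $C_{22}=0$, the edges with index $2$ form a matching. Each of them contributes $C_{12}C_{21}=-D$, and each remaining position contributes $C_{11}=F$. This is the same sum. $\square$

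Lemmas 4.1 and 4.2 concern even powers of $C$, but they also determine the limit of $\operatorname{tr}C^3$.

**Theorem 4.1.** If $p\to\infty$ and $d_*=o(p^2)$, then
$$\sum_\alpha\operatorname{tr}H_\alpha^2=\tfrac13p^3+o(p^3).$$

**Proof of Theorem 4.1.** By the two lemmas, $\operatorname{tr}C^m\to0$ for every even $m\ge4$. Let $z_1,z_2,\dots$ be the complex eigenvalues of $C$ in order of decreasing modulus, followed by zeros. Schur's inequality $\sum_i|z_i|^2\le\|C\|^2$ gives $|z_i|^2\le12/i$.

We claim that $z_1\to0$. Otherwise there is a subsequence along which every $z_i$ has a limit $\zeta_i$, with $\zeta_1\ne0$. By dominated convergence, $\sum_i\zeta_i^m=0$ for every even $m\ge4$. The function
$$x\mapsto\sum_i\frac{\zeta_i^4}{1-x\zeta_i^2}$$
is meromorphic in the plane, and all its Taylor coefficients at zero vanish. It is therefore identically zero. But it has a pole at $\zeta_1^{-2}$, since the finitely many terms that are singular there are identical. This contradiction proves the claim.

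It follows that $|\operatorname{tr}C^3|\le12|z_1|\to0$. On the other hand, by (8) and $F_\alpha\iota=p^{-3/2}H_\alpha$,
$$\operatorname{tr}C^3=\operatorname{tr}F^3-3\operatorname{tr}(FD)=1-\frac3{p^3}\sum_\alpha\operatorname{tr}H_\alpha^2+O(1/p).\qquad\square$$

## 5. Asymptotic lower bounds for the block sizes

We now determine the large eigenvalues of the $H_\alpha$. Until Theorem 5.1, assume that $d_*=o(p^2)$.

Put $\theta=p^{1/2}d_*^{1/4}$, so that $\theta=o(p)$ and $d_*=o(\theta^2)$. Let $l_\alpha$ be the number of eigenvalues of $H_\alpha$ exceeding $\theta$. By (7), $l_\alpha\le2\tau_\alpha/\theta$. Hence
$$\varepsilon:=\sum_\alpha l_\alpha^2\le4d_*M/\theta^2=o(p^2).\tag{10}$$

Pool these eigenvalues over all blocks and arrange them as $\mu_1\ge\dots\ge\mu_L$. Put $\mu_j=0$ for $j>L$. For $j\le L$, let $\alpha(j)$ be the block of $\mu_j$ and let $h_j$ be a corresponding unit eigenvector. Eigenvectors from the same block are chosen orthogonal.

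By (7), $\mu_1\le p+1$. The squares of the discarded eigenvalues sum to at most $2M\theta=o(p^3)$. So Theorem 4.1 gives
$$\sum_j\mu_j^2=\tfrac13p^3+o(p^3).\tag{11}$$

We compare the $\mu_j$ with $\nu_j=\max(p-j+1,0)$. By (6), every projection $Q$ of rank $l$ satisfies
$$\sum_a\bigl(\|X_a\|^2-\|Q^\perp X_aQ^\perp\|^2\bigr)=\nu_1+\dots+\nu_l.\tag{12}$$
Let $d_{(1)}\ge d_{(2)}\ge\cdots$ be the ordered block sizes, followed by zeros. The second inequality below is an analogue of the condition of Landau (1953) on the scores of a tournament.

**Lemma 5.1.** For every $l\ge1$,
$$\sum_{j\le l}\mu_j\le\sum_{j\le l}d_{(j)}+\varepsilon\qquad\text{and}\qquad\sum_{j\le l}\mu_j\le\sum_{j\le l}\nu_j+\varepsilon.$$

**Proof of Lemma 5.1.** It suffices to take $l\le L$. Let $\Pi_\alpha$ project onto the span of the $h_j$ with $j\le l$ and $\alpha(j)=\alpha$. Since $X_a$ is symmetric,
$$\sum_{j\le l,\ \alpha(j)=\alpha}\mu_j=2\sum_{a\in I_\alpha}\|\Pi_\alpha X_a\|^2=\sum_{a\in I_\alpha}\bigl(\|X_a\|^2-\|\Pi_\alpha^\perp X_a\Pi_\alpha^\perp\|^2+\|\Pi_\alpha X_a\Pi_\alpha\|^2\bigr).\tag{13}$$
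By (6), the last term contributes at most $l_\alpha^2$. So (13) is at most $d_\alpha+l_\alpha^2$. It is nonzero for at most $l$ blocks, and the first inequality follows.

Let $Q$ project onto the span of $h_1,\dots,h_l$. Its rank is at most $l$, and $\|\Pi_\alpha^\perp X_a\Pi_\alpha^\perp\|\ge\|Q^\perp X_aQ^\perp\|$. Summing (13) over all blocks and using (12) gives the second inequality. $\square$

**Lemma 5.2.** If $d_*=o(p^2)$, then $\sum_j(\mu_j-\nu_j)^2=o(p^3)$. Consequently $\sum_{j\le p}|\mu_j-\nu_j|=o(p^2)$ and $L\ge p-o(p)$.

**Proof of Lemma 5.2.** Let $x_1\ge x_2\ge\dots\ge0$ be eventually zero, and suppose that $\sum_{j\le l}(x_j-\nu_j)\le b$ for all $l$. Summation by parts gives $\sum_jx_j(x_j-\nu_j)\le x_1b$. Equivalently,
$$\sum_j(x_j-\nu_j)^2\le\sum_j\nu_j^2-\sum_jx_j^2+2x_1b.\tag{14}$$
By Lemma 5.1 we may take $x_j=\mu_j$ and $b=\varepsilon$. The right side is then $o(p^3)$ by (10) and (11).

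The first consequence follows from the Cauchy–Schwarz inequality. The second follows from $\sum_{j>L}\nu_j^2=o(p^3)$. $\square$

Lemmas 5.1 and 5.2 yield the main result. Its first two parts require no assumption on $d_*$.

**Theorem 5.1.** Consider any sequence of block orthogonal parametrizations with $p\to\infty$ and with arbitrary $K\ge1$ and $r_k>0$.

(i) The largest block satisfies $d_*\ge(1-o(1))\,p$.

(ii) For each fixed $\gamma>1$,
$$\sum_\alpha(d_\alpha-1)^\gamma\ge(1-o(1))\frac{p^{\gamma+1}}{\gamma+1}.$$
In particular, $\sum_\alpha\binom{d_\alpha}2\ge(1-o(1))\binom p3$.

(iii) If $d_*=o(p^2)$, then, uniformly for $1\le l\le p$,
$$d_{(1)}+\dots+d_{(l)}\ge(p-1)+\dots+(p-l)-o(p^2).$$

The parametrization of Theorem 2.1 attains all these bounds asymptotically.

**Proof of Theorem 5.1.** Part (iii) follows from the first inequality of Lemma 5.1 and from Lemma 5.2.

For (i) and (ii) we may pass to subsequences. So assume that either $d_*\ge cp^2$ for a fixed $c>0$, or $d_*=o(p^2)$. In the first case both assertions are immediate, since $2\gamma>\gamma+1$.

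In the second case, take $l=\lfloor tp\rfloor$ in (iii), with $0<t<1$ fixed. This gives $d_*\ge(1-t)p-o(p)$. Since $t$ is arbitrary, (i) follows.

For (ii), put $x_j=\max(d_{(j)}-1,0)$. By convexity,
$$x_j^\gamma\ge(p-j)^\gamma+\gamma(p-j)^{\gamma-1}\{x_j-(p-j)\}\qquad(1\le j\le p).$$
By (iii), the partial sums of the terms in braces are uniformly at least $-o(p^2)$. Their coefficients are nonnegative and decreasing. Summation by parts gives
$$\sum_{j\le p}x_j^\gamma\ge\sum_{j\le p}(p-j)^\gamma-o(p^{\gamma+1}),$$
which is the first assertion of (ii). The second follows by taking $\gamma=2$, since $\binom d2\ge(d-1)^2/2$. $\square$

Since the sequence is arbitrary, the error terms in (i) and (ii) are uniform over $K$, the $r_k$ and the parametrizations. The proof gives no rate for them. It does not decide whether $d_*\ge p-1$ holds exactly for each $p$, and it does not cover patterns of zeros other than block diagonal ones.

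When $K=1$, the theorem concerns an unrestricted covariance matrix, and it applies also to exact independence. Suppose that a smooth change of coordinates splits the sample covariance matrix into pieces that are independent for every $\Sigma_1$ in an open set and for infinitely many sample sizes. The central limit theorem and the $\delta$-method show that these coordinates are block orthogonal. Hence some piece has dimension at least $(1-o(1))p$. The decomposition of Bartlett (1933) into the columns of the Cholesky root has largest piece of dimension $p$, and so it is asymptotically optimal.

## 6. Asymptotic uniqueness of the Cholesky blocks

As a further application of Lemma 5.2, we show that when $d_*=o(p^2)$ the subspaces $E_\alpha$ themselves must be close to the Cholesky form.

For an orthogonal matrix $V$ with columns $v_1,\dots,v_p$, put
$$V_{ij}=\bigl(0,(v_iv_j^T+v_jv_i^T)/\sqrt2\bigr)\qquad(i>j).$$
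These $\binom p2$ tangent vectors are orthonormal. Multiply the observations by the fixed matrix $V^T\bar A^{-1}$, and use the parametrization of Theorem 2.1 for the transformed variables. At the chosen point, the Cholesky block $g_j$ is then spanned by $V_{j+1,j},\dots,V_{pj}$.

We first show that eigenvectors from different blocks are nearly orthogonal.

**Lemma 6.1.** If $d_*=o(p^2)$, then
$$\sum_{i,j\le L,\ i\ne j}\mu_i\mu_j(h_i^Th_j)^2=o(p^3).$$

**Proof of Lemma 6.1.** Take $l=L$ in the definition of $\Pi_\alpha$, and put $Y_a=\Pi_\alpha X_a$ for $a\in I_\alpha$. Let
$$H=\sum_{j\le L}\mu_jh_jh_j^T=2\sum_aY_aY_a^T.$$
By (7), the eigenvalues of $H$ lie in $[0,p+1]$.

Lemma 5.2 gives $\sum_j\mu_j\ge M-o(p^2)$. Also, the terms $\|\Pi_\alpha X_a\Pi_\alpha\|^2$, summed over all $\alpha$ and $a\in I_\alpha$, total at most $\varepsilon$. So (13) shows that the terms $\|\Pi_\alpha^\perp X_a\Pi_\alpha^\perp\|^2$ total $o(p^2)$. Since
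$$Y_a+Y_a^T-X_a=\Pi_\alpha X_a\Pi_\alpha-\Pi_\alpha^\perp X_a\Pi_\alpha^\perp,$$
we obtain
$$\sum_a\|Y_a+Y_a^T-X_a\|^2=o(p^2).\tag{15}$$

Let $Q$ be any projection of rank $l$, and put $\mathcal PZ=Z-Q^\perp ZQ^\perp$. The map $\mathcal P$ is a projection that commutes with transposition. Hence
$$2\|QY_a\|^2\le2\|\mathcal PY_a\|^2=\|\mathcal P(Y_a+Y_a^T)\|^2-2\operatorname{tr}(Y_a^2)+2\operatorname{tr}\{(Y_aQ^\perp)^2\}.\tag{16}$$
For $P=I$ or $P=Q^\perp$, we have
$$|\operatorname{tr}\{(Y_aP)^2\}|=|\operatorname{tr}\{(\Pi_\alpha X_aP\Pi_\alpha)^2\}|\le\|\Pi_\alpha X_aP\Pi_\alpha\|^2.$$
The last quantity is the sum of the $l_\alpha^2$ terms $(h_i^TX_aPh_j)^2$ with $\alpha(i)=\alpha(j)=\alpha$. By (5), each of these terms sums over $a$ to at most one. So the two traces in (16) contribute at most $4\varepsilon$ in total.

Summing (16) and using (12) and (15), we get
$$\operatorname{tr}(QH)\le\nu_1+\dots+\nu_l+o(p^2),$$
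uniformly in $Q$. We may therefore apply (14) to the ordered eigenvalues of $H$, with $b=o(p^2)$. This gives $\operatorname{tr}H^2\le p^3/3+o(p^3)$. The sum in the lemma equals $\operatorname{tr}H^2-\sum_j\mu_j^2$, which is $o(p^3)$ by (11). $\square$

**Theorem 6.1.** Consider a sequence of block orthogonal parametrizations with $p\to\infty$ and $d_*=o(p^2)$, and choose any point in the domain of each. Then there are an orthogonal matrix $V$ and blocks $\alpha(1),\dots,\alpha(p)$, not necessarily distinct, such that at that point
$$\binom p2^{-1}\sum_{i>j}\operatorname{dist}^2\bigl(V_{ij},E_{\alpha(j)}\bigr)\to0.\tag{17}$$

**Proof of Theorem 6.1.** For $j\le\min(L,p)$, keep $\alpha(j)$ as before and put $w_j=\sqrt{\mu_j}\,h_j$. For the remaining $j\le p$, of which there are $o(p)$, put $w_j=0$ and choose $\alpha(j)$ arbitrarily.

Let $\Lambda$ be the Gram matrix of $w_1,\dots,w_p$. Take a polar decomposition $(w_1,\dots,w_p)=V\Lambda^{1/2}$ with $V$ orthogonal. Put $\omega_j=\sum_{i\ne j}\Lambda_{ij}^2$. By Lemma 6.1, $\sum_j\omega_j=o(p^3)$.

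When $\mu_j>0$, Hölder's inequality applied to the spectral decomposition of $\Lambda$ gives
$$(v_j^Tw_j)^2=\{(\Lambda^{1/2})_{jj}\}^2\ge\frac{\Lambda_{jj}^3}{(\Lambda^2)_{jj}}=\frac{\mu_j^3}{\mu_j^2+\omega_j}\ge\mu_j-\tfrac12\sqrt{\omega_j}.$$
The matrix $H_{\alpha(j)}-w_jw_j^T$ is positive semidefinite. Put $\xi_j=|\mu_j-\nu_j|+\frac12\sqrt{\omega_j}$. By Lemma 5.2 and the Cauchy–Schwarz inequality,
$$v_j^TH_{\alpha(j)}v_j\ge\nu_j-\xi_j\quad(1\le j\le p),\qquad\sum_{j\le p}\xi_j=o(p^2).\tag{18}$$

Now define
$$u_{ij}=2\sum_{a\in I_{\alpha(j)}}(v_i^TX_av_j)^2.$$
Then $\sum_iu_{ij}=v_j^TH_{\alpha(j)}v_j$ and $u_{jj}\le2$. For $i>j$, the numbers $u_{ij}$ and $u_{ji}$ are the squared lengths of the projections of $V_{ij}$ onto $E_{\alpha(j)}$ and $E_{\alpha(i)}$, respectively. Both lie in $[0,1]$, and $u_{ij}+u_{ji}\le1$ unless $\alpha(i)=\alpha(j)$. By (10) and $L\ge p-o(p)$, that exception occurs for only $o(p^2)$ pairs.

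Multiply the first inequality in (18) by $\nu_j$ and sum over $j$. We get
$$\begin{aligned}\sum_j\nu_j^2-o(p^3)&\le\sum_{i>j}\{\nu_ju_{ij}+\nu_i(1-u_{ij})\}\\&=\sum_j\nu_j(\nu_j-1)-\sum_{i>j}(i-j)(1-u_{ij}).\end{aligned}$$
Thus $\sum_{i>j}(i-j)(1-u_{ij})=o(p^3)$. For fixed $t>0$, at most $tp^2$ pairs have $0<i-j\le tp$. Hence
$$\sum_{i>j}(1-u_{ij})\le tp^2+o(p^2).$$
Since $1-u_{ij}=\operatorname{dist}^2(V_{ij},E_{\alpha(j)})$ and $t$ is arbitrary, (17) follows. $\square$

The matrix $V$ and the blocks $\alpha(j)$ in Theorem 6.1 may depend on the point.

The restriction $d_*=o(p^2)$ cannot be omitted. For even $p$, write
$$G=\begin{pmatrix}I&0\\ B&I\end{pmatrix}\begin{pmatrix}G_1&0\\0&G_2\end{pmatrix},$$
where all submatrices have order $p/2$. The nonzero submatrices of $G^{-1}\mathrm dG$ are $G_1^{-1}\mathrm dG_1$, $G_2^{-1}(\mathrm dB)G_1$ and $G_2^{-1}\mathrm dG_2$. As in Theorem 2.1, we obtain a block orthogonal parametrization in which $B$ is a block of size $p^2/4$ and every other block has size at most $p/2$.

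If an index $j\le p/2$ is assigned to a block other than $B$, it contributes at least $p/2-j$ to the sum in (17). So (17) would force all but $o(p)$ of these indices to be assigned to $B$. They carry $3p^2/8-o(p^2)$ orthonormal vectors, whose squared distances from a subspace of dimension $p^2/4$ sum to at least $p^2/8-o(p^2)$. Thus (17) fails for this parametrization.

## References

Bartlett, M.S. (1933). On the theory of statistical regression. *Proc. Roy. Soc. Edinburgh* **53**, 260–283.

Bass, H. (1992). The Ihara–Selberg zeta function of a tree lattice. *Internat. J. Math.* **3**, 717–797.

Bolsinov, A., Dullin, H.R., Matveev, V.S. and Nikolayevsky, Y. (2025). On separation of variables for symmetric spaces of rank 1. arXiv:2504.04999.

Cox, D.R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *J. Roy. Statist. Soc. B* **49**, 1–39.

DeTurck, D.M. and Yang, D. (1984). Existence of elastic deformations with prescribed principal strains and triply orthogonal systems. *Duke Math. J.* **51**, 243–260.

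Eriksen, P.S. (1987). Proportionality of covariance matrices. *Ann. Statist.* **15**, 732–748.

Flury, B. (1986). Proportionality of $k$ covariance matrices. *Statist. Probab. Lett.* **4**, 29–33.

Gauduchon, P. and Moroianu, A. (2020). Non-existence of orthogonal coordinates on the complex and quaternionic projective spaces. *J. Geom. Phys.* **155**, 103770. arXiv:1907.05882.

Grant, J.D.E. and Vickers, J.A. (2009). Block diagonalisation of four-dimensional metrics. *Class. Quantum Grav.* **26**, 235014. arXiv:0809.3327.

Gyárfás, A., Pálvölgyi, D., Patkós, B. and Wales, M. (2020). Distribution of colors in Gallai colorings. *European J. Combin.* **86**, 103087. arXiv:1903.04380.

Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press, New York.

Huzurbazar, V.S. (1950). Probability distributions and orthogonal parameters. *Proc. Cambridge Philos. Soc.* **46**, 281–284.

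Kim, M.G. (2021). Asymptotic distribution for the proportional covariance model. arXiv:2103.11280.

Landau, H.G. (1953). On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bull. Math. Biophys.* **15**, 143–148.

Paindaveine, D. (2008). A canonical definition of shape. *Statist. Probab. Lett.* **78**, 2240–2247.

Pourahmadi, M. (2000). Maximum likelihood estimation of generalised linear models for multivariate normal covariance matrix. *Biometrika* **87**, 425–435.

Skovgaard, L.T. (1984). A Riemannian geometry of the multivariate normal model. *Scand. J. Statist.* **11**, 211–223.

Tod, K.P. (1992). On choosing coordinates to diagonalize the metric. *Class. Quantum Grav.* **9**, 1693–1705.
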